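# ON THE OPEN LOOP TRUNCATION OF THE GOLDEN SECTION SEARCH

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The cheapest way to implement a conceptual algorithm is to stop its inner procedure after a prescribed number of steps and to accept the result untested. This is model (4.2) of Polak [1]. Its convergence theorem, (4.7) in [1], covers only those sequences along which the cost happens to decrease. We ask what replaces this hypothesis when the model is applied to an algorithm that [1] implements only adaptively, Huard's modified method of centers with golden section search. *How many golden section steps are needed at iteration $i$, if the outcome is never tested?*

We treat unconstrained problems, for which Huard's method is steepest descent in the maximum norm. (With constraints, an untested step may be infeasible.)

**1.1. Problem:** Given $f:R^n\to R$, find a stationary point of $f$.

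**1.2. Definition:** For $r\ge2$, write $r=\nu+\alpha$ with $\nu$ an integer and $0<\alpha\le1$. We denote by $\Lambda^r$ the class of functions whose derivatives of order $\nu$ are locally Hölder continuous with exponent $\alpha$. Thus $\Lambda^2$ means a locally Lipschitz gradient, and $\Lambda^3$ a locally Lipschitz Hessian.

Let $\tau=(\sqrt5-1)/2$, so that $\tau+\tau^2=1$. The following is the search of [1], with initial interval $[0,1]$.

**1.3. Golden Section Subprocedure:** (Data: $\theta:[0,1]\to R$ and an integer $j\ge0$.)

0. Set $[a,b]=[0,1]$.
1. Repeat $j$ times: set $v=a+\tau^2(b-a)$ and $v'=a+\tau(b-a)$; if $\theta(v)<\theta(v')$, replace $b$ by $v'$; otherwise replace $a$ by $v$.
2. Return $\mu=(a+b)/2$. □

By a *truncation function* we mean a nondecreasing, unbounded map $t$ of the nonnegative integers into themselves. We drop the requirement $t(i)>i$ of [1], since the necessary growth of $t$ is what we wish to find. Fix a norm on $R^n$ and put $\gamma(z)=\max\{\langle\nabla f(z),h\rangle\mid\|h\|\le1\}$.

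**1.4. Algorithm:**

0. Select $z_0$ and set $i=0$.
1. If $\nabla f(z_i)=0$, stop. Otherwise compute $h_i$ with $\|h_i\|\le1$ and $\langle\nabla f(z_i),h_i\rangle=-\gamma(z_i)$.
2. Compute $\mu_i$ by applying (1.3) to $\theta_i(\mu)=f(z_i+\mu h_i)$, with $j=t(i)$.
3. Set $z_{i+1}=z_i+\mu_ih_i$, increase $i$ by one and go to 1. □

For the maximum norm we may use the *sign directions* $h_i=-\operatorname{sgn}\nabla f(z_i)$, taken componentwise with $\operatorname{sgn}0=0$. The half-length of the final search interval is
$$\ell_i=\tfrac12\tau^{t(i)}.$$

**1.5. Definition:** A function $\theta$ on $[0,1]$ is *unimodal* if it decreases strictly up to some $\mu^*\in[0,1]$ and increases strictly afterwards. An infinite run of (1.4) is *regular* if it is bounded and every $\theta_i$ is unimodal.

**1.6. Theorem:** *Let $r\ge2$ and $p=\min\{r,3\}$, and let $t$ be a truncation function.*

*(i) If $\sum\ell_i^{\,p}<\infty$, then in every dimension, for every norm and every $f\in\Lambda^r$, all accumulation points of a regular run are stationary.*

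*(ii) If $\sum\ell_i^{\,p}=\infty$ and $n\ge\lfloor r\rfloor+9$, then there is an $f\in\Lambda^r$ on $R^n$, with compact level sets, for which a regular run with sign directions has a nonstationary accumulation point.*

For example, when $r\ge3$, the choice $t(i)=\lceil A\ln(i+1)\rceil$ is safe for all regular runs exactly when $A>1/(3\ln(1/\tau))\approx0.693$. The same threshold governs normalized steepest descent with prescribed steps.

**1.7. Theorem:** *Let $r$ and $p$ be as above, and replace step 2 of (1.4) by $\mu_i=\ell_i$.*

*(i) Let $\{\ell_i\}$ be any positive nonincreasing sequence with $\sum\ell_i=\infty$ and $\sum\ell_i^{\,p}<\infty$. Then, for every norm and every $f\in\Lambda^r$, all accumulation points of a bounded infinite run are stationary.*

*(ii) For steps of the form $\ell_i=\tau^{t(i)}/2$, statement (1.6)(ii) remains true.*

Two kinds of sufficient condition are known for methods of this type. The first bounds the increase of $f$ by $O(\ell_i^2)$ and therefore asks for square summability. See [2] for gradient methods with errors, and [3] for normalized steepest descent under a Lipschitz gradient. The second assumes that the critical values have empty interior [4], which Sard's theorem provides when the smoothness is at least the dimension. Our theorems show that a Lipschitz Hessian allows cubes in place of squares in every dimension. They also show that no higher finite smoothness gives any further improvement valid in all dimensions. We have found neither statement in the literature.

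The proof of sufficiency uses the function $f-\frac{\ell}{2}\gamma$. It is related in spirit to the energy functions of symmetric threshold networks [5]. The oscillation and drift of normalized gradient descent near sets of minimizers are studied, for other purposes, in [6] and [7].

The proof of necessity builds on Whitney's function which is not constant on an arc of critical points [8]. Such arcs give nonstationary chain recurrent points of gradient flows [9]. Ríos-Zertuche [10] used one to construct a subgradient sequence, for a Lipschitz function, with nonstationary accumulation points. We borrow from these works the plan of a slow climb followed by a fall, and from [10] the use of small bumps at the iterates. Here, however, the truncation function is given in advance, and the steps are those which (1.3) actually returns. Moreover, following a Whitney arc gains only about $\ell^r$ per iteration. For $r>3$ we need a further device which gains $\ell^3$.

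## 2. CONVERGENCE WITHOUT A DESCENT TEST

**2.1. Lemma:** *Apply (1.3) to a unimodal $\theta$. Let $[a,b]$ be the final interval and let $\ell=\tau^j/2$. Then:*

*(i) $\mu^*\in[a,b]$, $|\mu-\mu^*|\le\ell$ and $\mu\ge\ell$;*

*(ii) if $\mu^*\le2\tau\ell$, then $\mu=\ell$;*

*(iii) if $a>0$, then $a\ge2\tau\ell$ and $\theta(a+2\tau^2\ell)\le\theta(a)$.*

**Proof:** Every repetition keeps $\mu^*$ in the interval and multiplies the length by $\tau$. This gives (i). At every repetition the length is at least $\tau^{j-1}$, so that
$$v\ge\tau^{j+1}=2\tau\ell,\qquad v'-v\ge\tau^{j+2}=2\tau^2\ell .$$
Under the hypothesis of (ii) we therefore always have $\theta(v)<\theta(v')$, and $a$ remains zero. For (iii), consider the last repetition at which $a$ changed. There the new $a$ equals $v$, and $\theta(v')\le\theta(v)$. By unimodality, $\theta\le\theta(a)$ on $[v,v']$, and this interval contains $a+2\tau^2\ell$. □

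**2.2. Lemma:** *Let $f\in\Lambda^r$. Along a regular run of (1.4) there is a constant $C$ such that*

$$f(z_{i+1})-\tfrac12\ell_i\gamma(z_{i+1})\le f(z_i)-\tfrac12\ell_i\gamma(z_i)+C\ell_i^{\,p}.\tag{2.3}$$

*The same holds along any bounded run with $\mu_i=\ell_i\le1$.*

**Proof:** We omit the index from $\theta$, $\ell$ and $\mu$. On any subinterval of $[0,1]$ of length at most $2\ell$, there is a polynomial $Q$ of degree at most two with $\theta-Q=O(\ell^p)$ and $\theta'-Q'=O(\ell^{p-1})$, uniformly in $i$. The trapezoidal rule is exact for $Q'$. Hence

$$\theta(\ell)=\theta(0)-\tfrac12\ell\gamma(z_i)+\tfrac12\ell\theta'(\ell)+O(\ell^p).\tag{2.4}$$

If $\mu=\ell$, then $\theta'(\ell)=\langle\nabla f(z_{i+1}),h_i\rangle\le\gamma(z_{i+1})$, and (2.3) follows.

Otherwise $a>0$. Put $c=a+\tau^2\ell$, so that $\mu=a+\ell=c+\tau\ell$. Let $\bar\mu=c-\tau\ell$ be the mirror image of $\mu$ in $c$. Since $Q(c+\sigma)-Q(c-\sigma)$ is proportional to $\sigma$,
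$$\theta(\mu)-\theta(\bar\mu)=\tau^{-1}\big[\theta(a+2\tau^2\ell)-\theta(a)\big]+O(\ell^p).$$
By (2.1)(iii) the bracket is nonpositive, and
$$\bar\mu\ge(2\tau+\tau^2-\tau)\ell=\ell .$$
Thus $\ell\le\bar\mu<a\le\mu^*$, which gives $\theta(\bar\mu)\le\theta(\ell)$ and $\theta'(\ell)\le0$. Now (2.4) yields $\theta(\mu)\le\theta(0)-\frac12\ell\gamma(z_i)+C\ell^p$, and this implies (2.3). □

**Proof of (1.6)(i) and (1.7)(i):** Let $c_i=f(z_i)-\frac12\ell_i\gamma(z_i)$. By (2.3), for large $i$,
$$c_{i+1}\le c_i+\tfrac12(\ell_i-\ell_{i+1})\gamma(z_{i+1})+C\ell_i^{\,p}.$$
The added terms are nonnegative and summable, and $\{c_i\}$ is bounded. Hence $\{c_i\}$ converges, and so does $\{f(z_i)\}$.

Suppose that $\hat z$ is a nonstationary accumulation point. There are positive $\rho,\hat\gamma,\hat\mu$, with $\hat\mu\le1$, such that
$$\theta_i(\mu)\le\theta_i(0)-\hat\gamma\mu\quad\text{whenever }\|z_i-\hat z\|\le2\rho,\ 0\le\mu\le\hat\mu .$$
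With the golden section search, (2.1)(i) gives, for such $i$,

$$f(z_{i+1})\le\min_{[0,1]}\theta_i+O(\ell_i)\le f(z_i)-\hat\gamma\hat\mu+O(\ell_i).\tag{2.5}$$

With prescribed steps, start at any large $i$ with $\|z_i-\hat z\|\le\rho$, and continue until the sum of the steps first reaches $\rho$. Then $f$ falls by at least $\hat\gamma\rho$. In both cases we contradict the convergence of $\{f(z_i)\}$. □

**Comment:** If $n\le r$, every truncation function suffices in (1.6)(i), by the usual Sard argument. The critical values then have measure zero [11]. If $\{f(z_i)\}$ did not converge, it would cross some noncritical value upwards infinitely often. Since $f(z_{i+1})\le f(z_i)+O(\ell_i)$, these crossings would accumulate at a nonstationary point, contrary to (2.5). So $\{f(z_i)\}$ converges and the proof ends as before. The dimension in (1.6)(ii) is therefore within eight of the least possible.

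## 3. CONSTRUCTION OF AN ASCENDING ROUTE

From now on we assume that $\sum\ell_i^{\,p}=\infty$. In this section we lay out a route along which a function of class $\Lambda^r$ rises. In the next section we make the algorithm follow it. We write $|\cdot|$ for the maximum norm, and $C$ for constants that depend only on $r$.

**3.1. Definition:** A direction $h\in\{-1,0,1\}^N$ is *compatible* with $g\in R^N$ if $h^m=-\operatorname{sgn}g^m$ whenever $g^m\ne0$. An *$\varepsilon$-move* is a displacement $\varepsilon h\neq0$ with $h\in\{-1,0,1\}^N$.

We need two published results.

**3.2. Theorem** (Assouad [12, §4]): *For $d=\lfloor r\rfloor+1$ there is a curve $\Gamma:[0,2]\to R^d$ such that*
$$C^{-1}|u-u'|\le|\Gamma(u)-\Gamma(u')|^r\le C|u-u'| .$$

**3.3. Theorem** (Whitney's extension theorem [13, Ch. VI]): *Let a polynomial $T_q$ of degree at most $\nu$ be given for each $q$ in a set $E\subset R^N$. Suppose that for all $q,q'\in E$ and all multi-indices $\beta$ of order $|\beta|\le\nu$,*
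$$|\partial^\beta T_q(q)|\le C,\qquad|\partial^\beta(T_q-T_{q'})(q)|\le C|q-q'|^{r-|\beta|}.$$
*Then some $H\in\Lambda^r$ has the Taylor polynomial $T_q$ at every $q\in E$.*

The theorem is usually stated for closed sets, but such data extend by continuity to the closure of $E$.

**3.4. Lemma:** *Let $0\le u<u'\le2$, let $(u'-u)/L^r$ be sufficiently large, and let $|w_0-\Gamma(u)|\le L/2$. Then there are distinct points $w_0,\dots,w_M$, forming a nearest-neighbor path in the lattice $w_0+LZ^d$, and labels $u_0=u,u_1,\dots,u_M=u'$ in $[0,2]$, such that*
$$1\le M\le C(u'-u)/L^r,\qquad|w_m-\Gamma(u_m)|\le CL,\qquad|u_{m+1}-u_m|\le CL^r .$$

**Proof:** Divide $[u,u']$ into at most $2(u'-u)/L^r$ intervals of length at most $L^r$. Round the images of the division points to the lattice, the first one to $w_0$. By (3.2), consecutive rounded points can be joined by at most $C$ edges, and the first and last are different. Erase the loops of the resulting path. Label its ends $u$ and $u'$, and label each other vertex by a division point whose image is within $CL$ of it. The last inequality follows from (3.2). □

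For $r>3$ we shall use a cubic on which sign steps travel steadily along an axis of critical points. In $R^4$ let $\omega=(1,1,1,0)$ and

$$\begin{aligned}
\pi_0&=(0,0,0,1), & g_0&=(-1,-1,2,0),\\
\pi_1&=(1,1,-1,1), & g_1&=(-1,2,-1,0),\\
\pi_2&=(2,0,0,1), & g_2&=(2,-1,-1,0).
\end{aligned}$$

**3.5. Lemma:** *There is a homogeneous cubic $P$ on $R^4$ such that, for all real $\sigma,\varepsilon$ and $m=0,1,2$,*
$$\nabla P(\sigma\omega+\varepsilon\pi_m)=\varepsilon^2g_m .$$
*In particular, $\nabla P$ vanishes on the axis $R\omega$.*

**Proof:** The linear forms
$$\lambda_0=\xi^4-\tfrac12(\xi^1-\xi^3),\qquad\lambda_1=\tfrac12(\xi^2-\xi^3),\qquad\lambda_2=\tfrac12(\xi^1-\xi^2),$$
where superscripts on $\xi$ denote components, satisfy $\lambda_m(\pi_{m'})=\delta_{mm'}$ and $\lambda_m(\omega)=0$. Also $\langle g_m,\omega\rangle=0$. Put
$$P(\xi)=\sum_{m=0}^2\lambda_m(\xi)^2\Big[\langle g_m,\xi\rangle-\tfrac23\langle g_m,\pi_m\rangle\lambda_m(\xi)\Big].$$
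Then $P$ is invariant under translation along $\omega$, and differentiation gives $\nabla P(\pi_m)=g_m$. □

With $J=\lceil1/\varepsilon\rceil$, we call the following sequence of $3J+1$ $\varepsilon$-moves an *ascent*:

$$0,\ \varepsilon\pi_0,\ \varepsilon\pi_1,\ \varepsilon\pi_2,\ \varepsilon(\pi_0+\omega),\ \varepsilon(\pi_1+\omega),\ \dots,\ \varepsilon\big(\pi_2+(J-1)\omega\big),\ \varepsilon J\omega .\tag{3.6}$$

The first move starts where $\nabla P=0$. The following directions are $-\operatorname{sgn}g_0,-\operatorname{sgn}g_1,-\operatorname{sgn}g_2$ in rotation, except that the last one is $(-1,1,1,-1)$. So every move is compatible with $\nabla P$ at its starting point. This remains true if, at the points off the axis, the first component of the gradient is changed by less than $\varepsilon^2$. An ascent can therefore climb a height of order $\varepsilon^2$ in $O(1/\varepsilon)$ moves, which is the source of the exponent three.

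**3.7. Choice of Scales:** Call the set $\{i\mid t(i)=j\}$ a *level*. Call it *long* if $j\ge j_0$ and it has at least $(\tau^j/2)^{-3/2}$ elements. Number the long levels $k=1,2,\dots$. Let $N_k$ be the size of the $k$-th, and $\varepsilon_k$ the value of $\ell_i$ on it. Since $p>3/2$, the other levels contribute a finite amount to $\sum\ell_i^{\,p}$. Hence $\sum N_k\varepsilon_k^p=\infty$.

If $r\le3$, let $L_k=\varepsilon_k$. If $r>3$, let $L_k$ be the largest even multiple of $\varepsilon_k$ with $L_k^r\le\kappa\varepsilon_k^2$. Put
$$L_0=L_1,\qquad\Delta_k=\min\{1,\kappa'N_k\varepsilon_k^p\}.$$
We choose $\kappa>0$ small, then $\kappa'>0$ small, and then $j_0$ large, as required below. In particular, the $L_k$ are small, nonincreasing and summable, $L_k\ge\varepsilon_k$, and $\Delta_k/L_k^r$ is large enough for (3.4). Moreover $\sum\Delta_k=\infty$.

Define heights in $[0,2)$ by $U_1=0$ and
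$$V_k=\begin{cases}U_k&\text{if }U_k<1,\\0&\text{if }U_k\ge1,\end{cases}\qquad U_{k+1}=V_k+\Delta_k .$$
When $U_k\ge1$ we say that $k$ is a *reset*. There are infinitely many resets.

**3.8. The Route:** The route lies in the space of $q=(w,y,\xi)\in R^d\times R\times R^4$ and starts at $(\Gamma(0),0,0)$. Stage $k$ starts with $\xi=0$ and $|w-\Gamma(U_k)|\le CL_{k-1}$. It consists of the following $\varepsilon_k$-moves.

- (a$_k$) Increase $y$ by $\varepsilon_k\lceil L_{k-1}/\varepsilon_k\rceil$.
- (b$_k$) Move $w$, monotonically in each coordinate, to within $\varepsilon_k/2$ of $\Gamma(V_k)$.
- (c$_k$) Increase $y$ again by the same amount.
- (d$_k$) Follow the path of (3.4) with $L=L_k$, $u=V_k$ and $u'=U_{k+1}$.

If $r\le3$, each edge in (d$_k$) is one move. If $r>3$, the edge from $w_m$ to $w_{m+1}$ is traversed in four legs:

1. $\xi$ makes the ascent (3.6);
2. $w$ goes to the midpoint of the edge;
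3. $\xi$ returns to $0$ along the axis;
4. $w$ goes to $w_{m+1}$. □

The route is bounded and never visits a point twice. Parts (a$_k$), (b$_k$) and (c$_k$) take at most $C/\varepsilon_k$ moves. Part (d$_k$) takes at most $C\Delta_k/\varepsilon_k^r$ moves if $r\le3$, and at most $C\Delta_k/(\kappa\varepsilon_k^3)$ if $r>3$. We choose $\kappa'$ so that it takes at most $N_k/2$.

Let $E$ consist of all points of the route, except the interior points of (b$_k$) when $k$ is a reset.

**3.9. Lemma:** *There is a function $H(q)$ in $\Lambda^r$ with $H=U_k$ on* (a$_k$) *and $H=V_k$ on* (c$_k$)*. Its gradient vanishes on $E$, except possibly at the interior points of ascents. At such a point of stage $k$, only $\partial H/\partial\xi^1$ can be nonzero, and $|\partial H/\partial\xi^1|<\varepsilon_k^2$.*

**Proof:** Fix a smooth function $\chi$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. For the path in (d$_k$), put
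$$\Phi_m=u_m+(u_{m+1}-u_m)\chi(\xi^1)\quad(m<M),\qquad\Phi_M=u_M .$$
We attach a function $H_q$ to each $q\in E$ as follows.

- On (a$_k$), and on (b$_k$) if $k$ is not a reset, it is the constant $U_k$. On (c$_k$) it is $V_k$.
- On (d$_k$) with $r\le3$, it is $u_m$ at the vertex $w_m$.
- On (d$_k$) with $r>3$, it is $\Phi_m$ on the ascent at $w_m$, and $u_{m+1}$ on the next three legs.

At a junction the two prescriptions agree near the point, and we take either. Since $|u_{m+1}-u_m|\le C\kappa\varepsilon_k^2$ when $r>3$, these functions have the required values and gradients if $\kappa$ is small. It remains to verify (3.3) for the Taylor polynomials $T_q$ of $H_q$ at $q$.

Let $E_k$ be the part of $E$ in (c$_k$), (d$_k$), (a$_{k+1}$) and (b$_{k+1}$), where for $k=0$ only the last two occur. For $q=(w,y,\xi)\in E_k$ there is a number $u(q)$ such that $|w-\Gamma(u(q))|\le CL_k$, and such that $H_q-u(q)$ and its derivatives up to order $\nu+1$ are bounded by $CL_k^r$. Take $q\in E_k$ and $q'\in E_{k'}$ with $k'\ge k$.

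*Suppose that $|q-q'|\ge L_k/4$.* Then (3.2) gives $|u(q)-u(q')|\le C|q-q'|^r$. Hence $H_q-H_{q'}$ and its derivatives up to order $\nu$ are bounded by $C|q-q'|^r$.

*Suppose that $|q-q'|<L_k/4$.* We claim that $H_q=H_{q'}$ near both points. Comparison of the coordinates $y$ leaves two possibilities.

The first is that both points lie in (a$_{k+1}$), (b$_{k+1}$) or (c$_{k+1}$). These parts carry the same constant unless $k+1$ is a reset. At a reset, the coordinates $w$ of (a$_{k+1}$) and (c$_{k+1}$) are near $\Gamma(U_{k+1})$ and $\Gamma(0)$ respectively. They are then more than $L_k$ apart, so both points lie in the same part.

The second is that both points lie in (c$_k$), (d$_k$) or (a$_{k+1}$). Then both coordinates $w$ are on the self-avoiding lattice path of (d$_k$). If $r\le3$, they are the same vertex, and the constants agree. If $r>3$, either both are interior to one edge, and the constants agree, or both are within $L_k/4$ of one vertex $w_m$. In the last case each point satisfies one of the following:

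- it has $\xi=0$ and carries $u_m$;
- it is on the ascent at $w_m$ and carries $\Phi_m$;
- it has $\xi^1\ge1$ and carries $u_{m+1}$.

So its function equals $\Phi_m$ within distance $1/3$ of it. This proves the claim.

In both cases $|\partial^\beta(H_q-H_{q'})|\le C|q-q'|^r$ at $q$ and at $q'$, for $|\beta|\le\nu$. By Taylor's theorem, $|\partial^\beta(H_{q'}-T_{q'})(q)|\le C|q-q'|^{\nu+1-|\beta|}$, and likewise with the points exchanged. Since $E$ is bounded and $r\le\nu+1$, Theorem (3.3) applies. □

## 4. FAILURE UNDER EARLY TRUNCATION

We first show that compatible directions can be turned into true sign directions.

**4.1. Lemma:** *Let $f_0\in\Lambda^r$. Let $z_{i+1}=z_i+\mu_ih_i$, where $h_i\in\{-1,0,1\}^n$ is nonzero and $\mu_i$ is computed by (1.3) for $f_0$, with $j=t(i)$. Suppose that*

*(i) $h_i$ is compatible with $\nabla f_0(z_i)$;*

*(ii) no comparison made in (1.3) is a tie;*

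*(iii) $z_i=z_{i'}$ implies $h_i=h_{i'}$;*

*(iv) one fixed component of $h_i$ is always nonnegative, and is positive infinitely often.*

*Then there is a $B\in C^\infty$, with second derivatives as small as we please, such that $\{z_i\}$ is the run of (1.4) with sign directions for $f_0+B$.*

**Proof:** Enumerate the distinct iterates as $\zeta_1,\zeta_2,\dots$, and let $h(\zeta_m)$ be their directions. By (iv), all but finitely many search segments $[z_i,z_i+h_i]$ lie in a closed half-space that does not contain $\zeta_m$. Hence there is a smooth bump $\varphi_m$, equal to one near $\zeta_m$, whose compact support contains no other iterate and meets only finitely many search segments. Put
$$B=\sum_mB_m,\qquad B_m(z)=-b_m\varphi_m(z)\langle h(\zeta_m),z-\zeta_m\rangle .$$
Choose $b_m>0$ so small that two conditions hold. First, the $C^{m+2}$ norm of $B_m$ is at most $2^{-m}$ times a prescribed tolerance. Second, $\sup|B_m|$ is less than $2^{-m-2}|\theta_i(v)-\theta_i(v')|$ for each of the finitely many comparisons on segments that meet its support.

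Then $B$ is smooth and changes the outcome of no comparison. Moreover $\nabla(f_0+B)(\zeta_m)=\nabla f_0(\zeta_m)-b_mh(\zeta_m)$, and by (i) its sign is $-h(\zeta_m)$. □

**Proof of (1.6)(ii):** We use the variables $z=(x,e,s,q)$, where $x,e,s$ are scalars. Their number is $d+8=\lfloor r\rfloor+9$. Any further variables are kept at zero. The variable $x$ will control the line search, $s$ will produce the fall, and $e$ will serve as a clock.

*Step 1: The function.* Let $\psi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $\psi'<0$ on $(0,1)$. Put
$$F(s,q)=\psi(s)H(q)+P(\xi),\qquad f_0(z)=\tfrac12x^2+\delta F(s,q),$$
with $\delta>0$ small. We start at the beginning of the route, with $e=s=0$ and $x=x_0\in(0,\frac12)$.

All trial points and outputs of (1.3) lie in the countable field $\mathbb Q(\sqrt5)$. We shall always take the $x$-component of $h_i$ to be $-\operatorname{sgn}x_i$. A tie in a comparison then reads
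$$(v-v')\big(\tfrac12(v+v')-|x_i|\big)+\delta\big(F(\zeta)-F(\zeta')\big)=0,$$
where $v\ne v'$, and where $v$, $v'$, $x_i-x_0$, $\zeta$ and $\zeta'$ range over countable sets independent of $x_0$. We choose $x_0$ outside the countably many solutions and outside $\mathbb Q(\sqrt5)$. Then (4.1)(ii) holds, and no $x_i$ lies in $\mathbb Q(\sqrt5)$.

*Step 2: The directions.* Stage $k$ of the route is carried out in consecutive iterations of the $k$-th long level, beginning with its fourth. If $k$ is a reset, we make two insertions.

- After (a$_k$) comes a *slide*: $s$ moves in the direction $+1$ until $s\ge1$. This is followed by one iteration in which $(s,q)$ stays fixed.
- After (b$_k$) comes a *return*: $s$ moves in the direction $-1$ until $s\le0$.

In all remaining iterations $(s,q)$ stays fixed. We call an iteration *idle* whenever $(s,q)$ stays fixed. The motion of $e$, on which $f_0$ does not depend, is specified in Step 4.

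Provided that the route moves have length $\varepsilon_k$, condition (4.1)(i) holds. Indeed, at an interior point of an ascent we have $s\le0$, and compatibility follows from (3.6) and (3.9). During a slide, $\nabla F=(U_k\psi'(s),0)$ with $\psi'\le0$. At every other iterate $\nabla F=0$. Here we use $\psi=\psi'=0$ during (b$_k$) at a reset, and $H=0$, $\nabla H=0$ during a return.

*Step 3: The step lengths.* For $f_0$ we have
$$\theta_i'(\mu)=\mu-|x_i|+\eta_i(\mu),\qquad\eta_i(\mu)=\delta\langle\nabla F(z_i+\mu h_i),h_i\rangle .$$
Consider the bounded region where $-2\le s\le3$ and $q$ is within distance $1$ of the route. Choose $\delta$ so that, on search segments in this region, both $|\eta_i|$ and its Lipschitz constant are at most $1/100$. Then $\theta_i$ is strongly convex. At the start of a route move or a return move, $\nabla F=O(\varepsilon_k^2)$, so we may also require $|\eta_i(0)|\le\varepsilon_k/10$ there. We now apply (2.1) inductively to the three kinds of iteration.

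- *Idle iteration.* Here $\eta_i=0$ and $\mu^*=|x_i|$. Hence $|x_{i+1}|\le\ell_i$ and $\mu_i\le|x_i|+\ell_i$. If $|x_i|\le\ell_i$, then $\mu_i=\ell_i$.
- *Route or return move.* Suppose that $|x_i|\le\varepsilon_k$. Then
$$\theta_i'(2\tau\varepsilon_k)\ge\big(2\tau-1-\tfrac1{10}-\tfrac{2\tau}{100}\big)\varepsilon_k>0 .$$
Hence $\mu_i=\varepsilon_k$ and $|x_{i+1}|\le\varepsilon_k$.
- *Slide move.* Here $\mu^*$ is within $1/100$ of $|x_i|$. Hence the bound $|x_i|\le\varepsilon_k+1/100$ is preserved, and $\varepsilon_k\le\mu_i\le2\varepsilon_k+1/50<1/3$.

Every stage is preceded, and every slide is followed, by an idle iteration of the same level. So the hypothesis $|x_i|\le\varepsilon_k$ of the second case is always met, and the route is followed exactly. Also $s$ stays in $(-1,\frac43)$. Stage $k$ with its insertions takes at most $N_k/2+C/\varepsilon_k$ iterations. Since $N_k\ge\varepsilon_k^{-3/2}$, this is at most $N_k-3$, so the stage fits into its level. Finally, every slide has an iterate with $\frac13\le s\le\frac23$.

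*Step 4: The clock.* Call an index *early* if it is among the first three of its level. Early iterations are idle. Let the $e$-component of $h_i$ be $1$ if $i$ is early and $z_i$ differs from all previous iterates, and $0$ otherwise. For early $i\ge1$, Step 3 gives $\mu_i\le2\ell_{i-1}$. These bounds have a finite sum, so $\{z_i\}$ is bounded. Note that $Z=(e,s,q)$ never returns to a value which it has left.

*We claim that the clock advances at the third index of every level that has one.* We argue by induction over such levels. Let $i$ begin the maximal block of consecutive early indices that contains the index in question. Once the clock advances, the next iterate is new, so the clock advances through the rest of the block. It is therefore enough to show that it advances at $i$, $i+1$ or $i+2$.

Suppose that it does not. Then $i>0$, and $i-1$ belongs to a level with at least four indices. Put $\ell=\ell_{i-1}$. By induction, $Z$ changed at the third index of that level. All iterations after the last change of $Z$ and before $i$ are idle with $|x|\le\ell$, and so have length $\ell$. Hence the values of $x$ that have occurred with the present $Z$, up to $x_i$, lie in one coset of $\ell\mathbb Z$. Since $z_{i+1}$ and $z_{i+2}$ repeat earlier iterates, $x_{i+1}$ and $x_{i+2}$ lie in this coset too. Thus $\mu_{i+1}\ge\ell$.

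On the other hand, $|x_{i+1}|<\ell_i\le\tau\ell$, the first inequality being strict because $x_{i+1}\notin\mathbb Q(\sqrt5)$. If $\ell_{i+1}=\ell_i$, then $\mu_{i+1}=\ell_i<\ell$. Otherwise
$$\mu_{i+1}\le|x_{i+1}|+\ell_{i+1}<\tau\ell+\tau^2\ell=\ell .$$
This contradiction proves the claim, and with it (4.1)(iv).

Now consider an iterate at which $Z$ is about to change. It cannot occur later. Nor has it occurred earlier. For an advance of the clock this is true by definition. For any other move, the preceding iteration changed $Z$ (by the claim, for the first move of a stage), or else was the single idle iteration after a slide. In the latter case only one earlier iterate has the same $Z$, and it has a different $x$. Consequently every repeated iterate has the direction $(-\operatorname{sgn}x,0,\dots,0)$, and (4.1)(iii) holds.

*Step 5: The accumulation point.* Apply (4.1), with $B$ so small that every $\theta_i$ remains strictly convex. Add to $f_0+B$ a smooth function that vanishes on a neighborhood of all search segments and grows fast enough to make the level sets compact. For the resulting $f\in\Lambda^r$, the sequence $\{z_i\}$ is a regular run with sign directions.

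Each of the infinitely many slides has an iterate with $\frac13\le s\le\frac23$. There $U_k\ge1$ and $\partial B/\partial s<0$, so that
$$\frac{\partial f}{\partial s}(z_i)\le\delta\max_{[1/3,\,2/3]}\psi'<0 .$$
These iterates have an accumulation point, and it is not stationary. □

**Proof of (1.7)(ii):** Use the same construction with $\mu_i=\ell_i$. All moves of stage $k$ now have length $\varepsilon_k$ by definition, and $0<|x_i|\le\frac12$ for all $i$. In Step 4, the coset property and the inequality $\mu_{i+1}<\ell$ are immediate. Lemma (4.1) holds with no comparisons to preserve. The rest is unchanged. □

## 5. CONCLUSION

For bounded runs with unimodal search lines, steepest descent with a truncated golden section search needs no descent test when $\sum\tau^{\min\{r,3\}\,t(i)}$ converges. For Huard's directions in dimension at least $\lfloor r\rfloor+9$, no weaker condition on a nondecreasing $t$ serves for all $f\in\Lambda^r$. Smoothness thus permits earlier truncation up to the third derivative. Beyond that it gives no further saving until it comes close to the dimension, and once it reaches the dimension every truncation function will do.

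We have proved necessity only for the maximum norm, and have left open the dimensions $r<n<\lfloor r\rfloor+9$. The examples are worst cases. They depend on $t$, several partial derivatives vanish exactly along the run, and we do not claim that the failure survives a perturbation of the starting point.
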